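\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}

\title{The Simplest and the Most Complex Spin Models:\\A Polyhedral Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum description length principle ranks models with the same number $D$ of parameters by their Fisher volume $V$. For spin models, which include fully visible Boltzmann machines of every order, three extremal statements have been proposed: that sub-complete models minimize $V$, that independent models maximize it at $V=\pi^D$, and that the so-called minimally complex models minimize it at fixed rank. We prove the first and disprove the other two. Our main tool is an inequality which bounds the volume of any discrete exponential family from below by the number of faces of its marginal polytope. We find that the smallest and largest values of $\log V$ are $\mp(\frac12+o(1))D\log D$, and that pairwise interactions already reach the largest to this order. The fully connected Boltzmann machine also exceeds the proposed maximum, with $V\geq(2\sqrt{\pi}-o(1))^D$.
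\end{abstract}

\section{Introduction}

Choosing between statistical models requires a price for their flexibility. The Bayesian information criterion (BIC) \cite{schwarz} charges $\frac D2\log N$ for $D$ parameters and $N$ samples, regardless of how the parameters enter the model. Minimum description length (MDL) \cite{rissanen} and Bayesian inference with Jeffreys' prior \cite{bala,myung} add the logarithm of the model volume, $\log V$. This term separates models of equal dimension, but it is a $D$-dimensional integral which can rarely be evaluated. It is therefore natural to ask how small and how large it can be, and which architectures are responsible.

For binary data, this question was raised by Beretta et al.~\cite{beretta}. They evaluated $V$ for independent and complete spin models, and computed it numerically for single-loop models and for all models on four spins. On this basis they proposed which models are the simplest and the most complex, and conjectured that fully connected pairwise models are highly complex. De Mulatier, Mazza and Marsili \cite{mcm} built a model selection method on these proposals, and named its model class after a further minimality conjecture. The same picture has recently been carried over to Potts models \cite{potts}. Although the extremal statements of \cite{beretta} are now quoted as facts, to our knowledge they have not been proved. The closest rigorous result is due to Dowty \cite{dowty}, who showed that logistic regression with $D$ covariates and $n$ observations has $\pi^D\leq V\leq\binom nD\pi^D$. His proof uses the independence of the responses, which is unavailable for interacting spins.

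In this paper we \emph{settle the three extremal statements}, and determine the range of $\log V$ to leading order. We do so by showing that distinct faces of the marginal polytope, of a given dimension, account for disjoint portions of the model volume. Lower bounds on $V$ then reduce to counting sets of ground states.

\subsection{Description Length and Spin Models}

A \textit{discrete exponential family} is given by a finite set $\X$, a weight $w:\X\to(0,\infty)$, and a statistic $\phi:\X\to\R^D$ whose values affinely span $\R^D$, with $D\geq1$. Its members are $p_\theta(x)\propto w(x)e^{\theta\cdot\phi(x)}$, and its Fisher information matrix is $\I(\theta)=\Cov_\theta(\phi)$. The minimax regret under logarithmic loss is $\log S_N$, where $S_N=\sum_{x_1,\dots,x_N}\sup_\theta\prod_i p_\theta(x_i)$ \cite{shtarkov}. Under regularity conditions, Rissanen's expansion for fixed $D$ reads
\begin{equation}\label{eqn:riss}
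\log S_N=\overbrace{\frac D2\log\frac N{2\pi}}^{\text{\tiny BIC term}}+\overbrace{\log V}^{\text{\tiny Geometric complexity}}+o(1),\qquad V=\int_{\R^D}\sqrt{\det\I(\theta)}\,d\theta .
\end{equation}
We use the expansion only as motivation. The volume is invariant under reparameterization, and it multiplies over independent products of models. The categorical model on $D+1$ outcomes has volume element $\prod_{j=0}^Dq_j^{-1/2}dq$ and total volume
\begin{equation}\label{eqn:vD}
v_D=\frac{\pi^{(D+1)/2}}{\Gamma\big(\frac{D+1}2\big)},\qquad\text{where}\qquad \frac1{\sqrt2}\Big(\frac{2\pi e}D\Big)^{D/2}\leq v_D\leq\Big(\frac{2\pi e}D\Big)^{D/2}.
\end{equation}

A \textit{spin model} has $\X=\{\pm1\}^n$ and $w=1$. Its statistics are $D$ distinct \textit{operators} $\prod_{i\in\mu}s_i$, with $\emptyset\neq\mu\subseteq\{1,\dots,n\}$. Its \textit{rank} $R$ is the rank of the sets $\mu$ as vectors over $\mathbb F_2$, so that $\phi$ takes $2^R$ values. The model is \textit{independent} if $D=R$, in which case $V=\pi^D$. It is \textit{sub-complete} if $D=2^R-1$, in which case $V=v_D$. It is a \textit{minimally complex model} (MCM) if it is a union of sub-complete models whose ranks add up to $R$, in which case $V$ is the product of their volumes. The three statements in question are:
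\begin{itemize}
\item[(C1)] Sub-complete models minimize $V$ at fixed $D$ \cite{beretta}.
\item[(C2)] Independent models maximize $V$ at fixed $D$, that is, $V\leq\pi^D$ \cite{beretta}.
\item[(C3)] MCMs minimize $V$ at fixed $D$ and $R$ \cite{mcm}.
\end{itemize}
Corollary~\ref{cor:min} proves (C1), Theorem~\ref{thm:mcm} disproves (C3), and Theorems~\ref{thm:max} and~\ref{thm:full} disprove (C2).

\subsection{Marginal Polytopes}

The \textit{marginal polytope} is $P=\operatorname{conv}\phi(\X)$. Let $\Lin$ be the space of functions on $\X$ spanned by $1,\phi_1,\dots,\phi_D$. We call $F\subseteq\X$ a \textit{face} if it is the set of maximizers of some $f\in\Lin$. These sets are the preimages of the nonempty faces of $P$, and they are the supports of the distributions in the closure of the model \cite{rauh}. The dimension of $F$ is that of the affine hull of $\phi(F)$, which equals $\dim(\Lin|_F)-1$. We write $f_k$ for the number of faces of dimension $k$.

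Two standard facts will be needed \cite{ziegler}. First, a face $F$ contains every state $x$ for which $\phi(x)$ lies in the affine hull of $\phi(F)$. Second, every face belongs to a \textit{flag}, meaning a chain of faces $F_0\subset F_1\subset\dots\subset F_D=\X$ with $\dim F_j=j$. We call $C_0=F_0$ and $C_j=F_j\setminus F_{j-1}$ the \textit{layers} of the flag. States chosen from different layers have affinely independent statistics. Therefore,
\begin{equation}\label{eqn:meet}
\text{a face which meets each of }C_0,\dots,C_k\text{ contains }F_k .
\end{equation}

\section{Faces and the Volume of Discrete Exponential Families}

In the following subsections we compare $V$ with the categorical volume $v_D$, first from below and then from above.

\subsection{Lower Bounds from Faces}

Recording only the layer of an observation loses Fisher information. The next lemma shows that what remains is exactly the full categorical model. It plays the role that projection onto a saturated model plays in \cite{dowty}. Throughout, $Z_0,\dots,Z_D$ are independent standard Gaussians and $Q_j=Z_j^2/\sum_iZ_i^2$, so that $Q$ has the Dirichlet density $v_D^{-1}\prod_jq_j^{-1/2}$.

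\begin{lem}[Flag Coordinates]\label{lem:flag}
Fix a flag and let $q_j(\theta)=p_\theta(C_j)$. Then $q$ is a diffeomorphism from $\R^D$ onto the open probability simplex, and for every Borel set $U$,
\begin{equation}\label{eqn:flag}
\int_{q^{-1}(U)}\sqrt{\det\I(\theta)}\,d\theta\geq v_D\,\mathbb P(Q\in U).
\end{equation}
\end{lem}
\begin{proof}
For $1\leq j\leq D$, choose a nonnegative $\ell_j\in\Lin$ with zero set $F_{j-1}$. Evaluating on $C_0,C_1,\dots$ in turn shows that $1,\ell_1,\dots,\ell_D$ are linearly independent. After a linear change of parameters we may thus take $\phi=(\ell_1,\dots,\ell_D)$. Since $\ell_i$ vanishes on $F_j$ for $i>j$,
\[
\frac{q_j}{q_0+\dots+q_{j-1}}=\frac{\sum_{x\in C_j}w(x)\exp\big(\sum_{i\leq j}\theta_i\ell_i(x)\big)}{\sum_{x\in F_{j-1}}w(x)\exp\big(\sum_{i<j}\theta_i\ell_i(x)\big)} .
\]
This ratio depends only on $\theta_1,\dots,\theta_j$. As $\ell_j>0$ on $C_j$, it increases from $0$ to $\infty$ in $\theta_j$, with positive derivative. The $D$ ratios therefore give a triangular diffeomorphism from $\R^D$ onto $(0,\infty)^D$. They are also global coordinates on the open simplex, which proves the first claim.

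Let $\kappa(x)$ be the index of the layer containing $x$. The law of total covariance gives
\begin{equation}\label{eqn:total}
\I(\theta)=\Cov_\theta\big(\E_\theta[\phi\mid\kappa]\big)+\E_\theta\Cov_\theta(\phi\mid\kappa).
\end{equation}
The first term is the Fisher matrix of the categorical distribution $q(\theta)$, and the second is positive semi-definite. Dropping the second term and changing variables to $q$ gives \eqref{eqn:flag}.
\end{proof}

\begin{cor}[Minimum Volume]\label{cor:min}
Every discrete exponential family has $V\geq v_D$, with equality if and only if $\phi$ takes exactly $D+1$ values. In particular, a spin model has $V=v_D$ if and only if it is sub-complete.
\end{cor}
\begin{proof}
Take $U$ to be the whole simplex. The first term of \eqref{eqn:total} is positive definite, so by continuity equality holds exactly when the second term vanishes. This means that $\phi$ is constant on each layer. The layers are $D+1$ nonempty unions of level sets of $\phi$, and the claim follows.
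\end{proof}

Different flags give different coordinate systems on the same manifold. The volumes which they detect can be added, provided that they are taken from disjoint regions.

\begin{theorem}[Face--Volume Inequality]\label{thm:face}
For $0\leq k\leq D$, let $\gamma_k=\mathbb P\big(\min_{j\leq k}Z_j^2>\sum_{j>k}Z_j^2\big)$. Every discrete exponential family satisfies $V\geq f_k\gamma_kv_D$. In particular,
\begin{equation}\label{eqn:facet}
V\geq\frac{f_{D-1}}{D+1}\,v_D .
\end{equation}
Moreover, if at least $K\geq1$ faces have dimension at least $D-c$, then
\begin{equation}\label{eqn:face}
\log V\geq\overbrace{\log v_D}^{\text{\tiny Simplex}}+\overbrace{\log K}^{\text{\tiny Face count}}-\overbrace{(2c+1)\log(D+1)}^{\text{\tiny Codimension}}-\log5 .
\end{equation}
\end{theorem}
\begin{proof}
For each face $F$ of dimension $k$, fix a flag with $F_k=F$ and layer probabilities $q^F_j$. Set
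\[
\Theta_F=\Big\{\theta:\ \min_{j\leq k}q_j^F(\theta)>p_\theta(\X\setminus F)\Big\}.
\]
Since $p_\theta(\X\setminus F)=\sum_{j>k}q_j^F(\theta)$, Lemma~\ref{lem:flag} shows that $\Theta_F$ has volume at least $\gamma_kv_D$.

Suppose that $\theta\in\Theta_F\cap\Theta_G$, and by symmetry that $p_\theta(G)\geq p_\theta(F)$. Then $p_\theta(\X\setminus G)<q_j^F(\theta)$ for every $j\leq k$, so $G$ meets all of these layers. By \eqref{eqn:meet} we have $G\supseteq F$, and as their dimensions agree, $G=F$. The regions are therefore disjoint, and $V\geq f_k\gamma_kv_D$. Exchangeability gives $\gamma_{D-1}=1/(D+1)$, which is \eqref{eqn:facet}.

The event defining $\gamma_k$ occurs if $|Z_j|>(D+1)^{-1}$ for all $j\leq k$, and $|Z_j|\leq(D+1)^{-3/2}$ for all $j>k$. By a union bound, the conditions for $j\leq k$ hold with probability at least $1-\sqrt{2/\pi}>1/5$. The density of $|Z_j|$ exceeds $2^{-1/2}$ on $[0,2^{-3/2}]$, so each condition for $j>k$ holds with probability at least $(D+1)^{-2}$. Thus $\gamma_k\geq\frac15(D+1)^{-2(D-k)}$. Finally, some $k\geq D-c$ has $f_k\geq K/(D+1)$, which gives \eqref{eqn:face}.
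\end{proof}

The three terms in \eqref{eqn:face} indicate what a model of large volume should look like:
\begin{itemize}
\item The simplex term is $-\frac D2\log D+O(D)$. It is common to all models of dimension $D$.
\item The face count carries the architecture. It cancels the simplex term to leading order when $K$ is about $D^{D/2}$.
\item The codimension term is $O(D)$ once $c=O(D/\log D)$. We may therefore count faces which are only nearly facets, and these are much easier to construct.
\end{itemize}

\subsection{Upper Bounds from Random Equations}

Edelman and Kostlan \cite{edelman} express volumes on the sphere as expected numbers of zeros of Gaussian systems; see \cite{malajovich} for sparse polynomial systems. Our upper bounds are applications of this known method.

\begin{theorem}[Volume Upper Bounds]\label{thm:upper}
\leavevmode
\begin{itemize}
\item[(a)] Every spin model satisfies $V\leq D!\,v_D$ and $\log V\leq\frac D2\log R+O(D)$, with an absolute implied constant.
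\item[(b)] A spin model which contains all but $c$ of the $2^n-1$ operators on $n\geq2$ spins satisfies $V\leq2^{1+(n-2)c}\,v_D$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Spin Models and Extremal Volumes}

\subsection{Sub-Complete and Minimally Complex Models}

Corollary~\ref{cor:min} identifies the minimizers whenever $D+1$ is a power of two. It also gives the order of the minimum for every $D$.

\begin{cor}[Smallest Spin Model Volume]\label{cor:allD}
Over spin models with $D$ parameters, $\min\log V=-\frac D2\log D+O(D)$.
\end{cor}
\begin{proof}
The lower bound is Corollary~\ref{cor:min}. For the upper bound, write $D=D_0+D_1+\cdots$, choosing each $D_a$ to be the largest number of the form $2^j-1$ which does not exceed the remainder. Each step at least halves the remainder, so $D_a\leq2^{-a}D$. Hence $\sum_aD_a\log(D/D_a)\leq\sum_a\sqrt{DD_a}=O(D)$. By \eqref{eqn:vD}, the product of sub-complete models of dimensions $D_a$ has the required volume.
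\end{proof}

One might expect products of sub-complete models to remain optimal when the rank is prescribed, which is the content of (C3). However, one nearly complete block can be far smaller than two complete ones.

\begin{theorem}[MCMs Are Not Minimal]\label{thm:mcm}
Let $k\geq6$, $R=2k$ and $D=2^{k+1}-2$. MCMs with these values exist, and all have the same volume $V_{\mathrm{MCM}}$. There is a spin model with the same $D$ and $R$ for which
\[
\log V\leq\log V_{\mathrm{MCM}}-\frac D2\log2+O(\log^2D).
\]
For $k=6$, that is, for $12$ spins and $126$ parameters, it has $V<V_{\mathrm{MCM}}/5000$.
\end{theorem}
\begin{proof}
Since $D<2^{k+1}-1$, each component of such an MCM has rank at most $k$. The ratio $(2^j-1)/j$ is strictly increasing in $j$ and equals $D/R$ at $j=k$. Thus the MCM consists of two components of rank $k$. Writing $a=2^k$, we obtain $V_{\mathrm{MCM}}=v_{a-1}^2=\pi^a/\Gamma(a/2)^2$.

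Now take all operators on $k+1$ spins, and delete any $k$ of order at least two. Add $k-1$ further spins, each with its single-spin operator only. This model has rank $2k$ and $(2a-1-k)+(k-1)=D$ parameters. By Theorem~\ref{thm:upper}(b), $V\leq2^{1+k(k-1)}v_{2a-1-k}\,\pi^{k-1}$, and so
\[
\frac{V_{\mathrm{MCM}}}V\geq\frac{\Gamma(a-k/2)}{\Gamma(a/2)^2\;2^{1+k(k-1)}\;\pi^{k/2-1}} .
\]
By Stirling's formula, the logarithm of the right-hand side is $a\log2-O(k^2)$. For $k=6$ the right-hand side is $\binom{60}{30}/(31^2\,2^{31}\pi^2)>5000$.
\end{proof}

\subsection{Boltzmann Machines}

A \textit{Boltzmann machine} is here a spin model with all single-spin operators, and with one pairwise operator for each edge of a graph. Recoding its units in $\{0,1\}$ leaves $\Lin$ unchanged, and we do so from now on. The \textit{hub model} $H_{t,n}$ has $t$ hub units $u_j$ and $n$ leaves $x_i$, with all couplings present except those between two leaves. Thus
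\[
\Lin=\operatorname{span}\{1,\,u_j,\,u_ju_{j'},\,x_i,\,u_jx_i\},\qquad D=\tfrac12t(t+1)+n(t+1).
\]

B\'ar\'any and P\'or \cite{barany} showed that $0/1$-polytopes can have superexponentially many facets. Castillo and Ferroni \cite{castillo} recently obtained almost factorially many, using facets indexed by permutations and an encoding of triangular numbers. The next construction has the same two ingredients. The difference is that we cannot choose the vertices freely, since they must be those of a Boltzmann machine.

\begin{lem}[Permutation Faces]\label{lem:perm}
If $2^b\geq n$, then $H_{m+b,n}$ has at least $(n!)^m$ faces of dimension at least $mn$.
\end{lem}
\begin{proof}
Divide the hub into selectors $z_1,\dots,z_m$ and the $b$ binary digits of an integer $y$. For bijections $\tau_1,\dots,\tau_m:\{1,\dots,n\}\to\{0,\dots,n-1\}$, consider
\[
f=\sum_{i=1}^nx_i\Big(y-\sum_{g=1}^mz_g\tau_g(i)\Big)-\frac{y(y+1)}2-\Lambda\Big(\sum_{g=1}^mz_g-1\Big)^2\in\Lin .
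\]
For large $\Lambda$, we have $f<0$ unless exactly one selector $z_g$ is on. In that case, the maximum over $x$ of the first sum is $\sum_{j=0}^{n-1}(y-j)_+\leq y(y+1)/2$, with equality when $y\leq n$. Thus $F=\{f=0\}$ is a face.

For each $g$ and each $y<n$, this face has exactly two states with these hub values, and they differ only in the leaf $\tau_g^{-1}(y)$. Hence $F$ determines all of the bijections. Taking differences across these pairs also shows that $1$ and the $mn$ functions $z_gx_i$ are linearly independent on $F$.
\end{proof}

\begin{theorem}[Largest Spin Model Volume]\label{thm:max}
Over spin models with $D$ parameters,
\begin{equation}\label{eqn:max}
\frac D2\log D-2D\log\log D-O(D)\ \leq\ \max\log V\ \leq\ \frac D2\log D+O(D).
\end{equation}
For every large $D$, the lower bound holds for a Boltzmann machine. Moreover, $H_{528,\,65536}$ has $V>3.3^D>\pi^D$.
\end{theorem}
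\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a). Let $D'$ be the dimension of $H_{m+b,n}$. Combining Lemma~\ref{lem:perm} with \eqref{eqn:vD} and \eqref{eqn:face}, this model has
\begin{equation}\label{eqn:hub}
\log V\geq mn\log\frac ne-\frac{D'}2\log\frac{D'}{2\pi e}-\big(2(D'-mn)+1\big)\log(D'+1)-\log(5\sqrt2).
\end{equation}
Given $D$, take $b=\lceil\log_2D\rceil$, $m=b^2$, and $n$ as large as possible subject to $D'\leq D$. Then $D-mn=O(D/\log D)$ and $\log n=\log D-2\log\log D+O(1)$, so \eqref{eqn:hub} is at least the left-hand side of \eqref{eqn:max}. Adding $D-D'$ isolated units gives dimension $D$, and multiplies $V$ by $\pi^{D-D'}$.

For the example, take $b=16$, $m=512$ and $n=2^{16}$, so that $D'=34{,}808{,}200$ and $mn=2^{25}$. Then \eqref{eqn:hub} gives $\log V\geq(3.385-2.529-0.436)\times10^8-2>1.2D'$, while $\log3.3<1.2$.
\end{proof}

On the scale $D\log D$, independent models thus lie in the middle of the range of $\log V$. They also have the largest possible rank, so the expectation in \cite{beretta} that complexity increases with rank at fixed $D$ fails as well.

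The hub models were chosen for their many faces, and one may ask whether (C2) survives for the architecture in common use. Let $B_n$ be the fully connected Boltzmann machine on $n$ units, with $D=n(n+1)/2$.

\begin{theorem}[Fully Connected Volume]\label{thm:full}
As $n\to\infty$, the volume of $B_n$ satisfies
\[
D\log(2\sqrt\pi)-o(D)\ \leq\ \log V\ \leq\ \frac D4\log D+O(D).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

Since $2\sqrt\pi=3.54\ldots>\pi$, the volume of $B_n$ is eventually exponentially larger than that of the independent model with as many parameters. This proves a quantitative form of the conjecture in \cite{beretta} that fully connected pairwise models are highly complex.

\subsection{Finite Sample Sizes}

Equation~\eqref{eqn:riss} lets $N$ grow with the model held fixed. The same flags show that our conclusions about the two extremes do not depend on this order of limits.

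\begin{prop}[Finite-Sample Regret]\label{prop:finite}
For every discrete exponential family and every $N$, the sum $S_N$ is at least that of the categorical model on $D+1$ outcomes. If $N>D$ and at least $K\geq1$ faces have dimension at least $k\geq1$, then
\[
\log S_N\geq\log K+\frac{k-1}2\log\frac N{D+1}-(D+1).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

The Boltzmann machines in Theorem~\ref{thm:max} have $k=(1-o(1))D$ and $\log K=(1-o(1))D\log D$. Therefore, as $D\to\infty$ and uniformly over $N>D$,
\[
\log S_N\geq(1-o(1))\,\frac D2\log(ND).
\]
Conversely, every spin model has $S_N\leq(N+1)^D$, since this bounds the number of values of its sufficient statistic. At $N=D+1$ the largest minimax regret is thus $(1+o(1))D\log N$, which is twice the BIC penalty.

\section{Conclusion}

The faces of the marginal polytope give lower bounds on the Fisher volume without any integration. Together with upper bounds from random equations, they show that the geometric complexity of spin models ranges from $-\frac D2\log D$ to $+\frac D2\log D$ to leading order. Sub-complete models are exactly minimal, pairwise models can be asymptotically maximal, and MCMs need not be minimal at their rank. Restricting a model to pairwise interactions therefore gives no guarantee of simplicity in the MDL sense.

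We have not identified the exact minimizers when $D+1$ is not a power of two, nor the smallest model with $V>\pi^D$, and the two bounds in Theorem~\ref{thm:full} do not match.

\appendix
\section*{Appendix}

\section{Discrete Exponential Families}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the Kac--Rice formula \cite[Theorem 6.2 and Proposition 6.5]{azais}. If $g:\R^D\to\R^D$ is a smooth Gaussian field and each $g(\theta)$ is standard Gaussian, then its zeros are almost surely nondegenerate, and their expected number is
\[
(2\pi)^{-D/2}\int\E\big[\,|\det\nabla g(\theta)|\ \big|\ g(\theta)=0\big]\,d\theta .
\]

Let $g_j(\theta)=\sum_x\xi_{jx}\sqrt{p_\theta(x)}$ for $1\leq j\leq D$, with independent standard Gaussians $\xi_{jx}$, and let $W$ be the number of zeros of $g$. Each $g_j(\theta)$ has unit variance, so it is independent of its gradient, which has covariance $\I(\theta)/4$. It follows that $\E W$ is $V$ times a constant depending only on $D$.

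For the categorical model, $W$ is the indicator that the kernel of a $D\times(D+1)$ Gaussian matrix meets the positive orthant. This has probability $2^{-D}$. Hence, for every model,
\begin{equation}\label{eqn:rice}
V=2^Dv_D\,\E W .
\end{equation}

\begin{proof}[Proof of (a)]
Recode each operator in $\{0,1\}$, so that $P\subseteq[0,1]^D$. With $t_i=e^{\theta_i/2}$, the zeros of $g$ are the positive solutions of
\[
\sum_x\xi_{jx}\,t^{\phi(x)}=0,\qquad1\leq j\leq D .
\]
Changing the signs of the $t_i$ preserves the law of this system. Its expected number of nondegenerate solutions in $(\R\setminus\{0\})^D$ is therefore $2^D\E W$. By the Bernstein--Kushnirenko theorem \cite{bernstein}, a system with exponents in $P$ has at most $D!\vol(P)$ isolated solutions in $(\mathbb C\setminus\{0\})^D$. Thus $V\leq D!\vol(P)\,v_D\leq D!\,v_D$.

Let $\xi$ be a standard Gaussian vector and $\mathbb B^D$ the unit ball. Urysohn's inequality \cite{schneider} states that
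\[
\vol(P)^{1/D}\leq\vol(\mathbb B^D)^{1/D}\;\frac{\E\max_{a\in P}\xi\cdot a}{\E\|\xi\|}.
\]
The $2^R$ vertices of $P$ are at distance $\sqrt D/2$ from the center of the cube, so the numerator is at most $\frac12\sqrt{2DR\log2}$. Hence $\vol(P)\leq(CR/D)^{D/2}$ for an absolute constant $C$. As $\log(D!\,v_D)=\frac D2\log D+O(D)$, the second bound follows.
\end{proof}

\begin{proof}[Proof of (b)]
Put $M=2^n$, so that $D=M-1-c$. A positive distribution $p$ belongs to the model exactly when $\log p$ is orthogonal to each deleted operator $\chi$. In the projective coordinates $u_x=\sqrt{p(x)}$, this reads
\[
\prod_{\chi(x)=1}u_x=\prod_{\chi(x)=-1}u_x .
\]
These are $c$ homogeneous equations of degree $M/2$. Their differentials are independent at positive solutions, since the operators are orthogonal. We append the $D$ linear equations $\sum_x\xi_{jx}u_x=0$. Almost surely, the resulting system has exactly $W$ positive projective solutions, and they are nondegenerate.

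Changing the signs of an even number of coordinates preserves each of the $c$ equations, and preserves the law of the linear ones. Such changes carry the positive orthant to $2^{M-2}$ distinct orthants of real projective space. By B\'ezout's theorem there are at most $(M/2)^c$ isolated solutions in total, so $2^{M-2}\,\E W\leq(M/2)^c$. Equation~\eqref{eqn:rice} now gives $V\leq2^{1-c}(M/2)^cv_D=2^{1+(n-2)c}v_D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}\label{app:finite}

\begin{proof}
Fix a flag and a word $j_1,\dots,j_N$ in which each symbol $j$ occurs $N_j$ times. By Lemma~\ref{lem:flag}, with $0^0=1$,
\begin{equation}\label{eqn:word}
\sum_{x_1\in C_{j_1},\dots,x_N\in C_{j_N}}\sup_\theta\prod_ip_\theta(x_i)\ \geq\ \sup_\theta\prod_iq_{j_i}(\theta)=\prod_j\Big(\frac{N_j}N\Big)^{N_j}.
\end{equation}
Summing over all words proves the first claim.

For each face $F$ of dimension $h\geq k$, choose a flag through it, and keep only those words whose set of symbols is exactly $\{0,\dots,h\}$. By \eqref{eqn:meet}, $F$ is the smallest face containing any sample counted in this way. Different faces therefore use disjoint sets of samples.

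There are $\binom{N-1}h\geq(N/(h+1))^h$ choices of positive counts $N_0,\dots,N_h$. By \eqref{eqn:word}, the bounds $(a/e)^a\leq a!\leq e\sqrt a\,(a/e)^a$, and the AM--GM inequality, each choice contributes at least
\[
\frac{N!}{\prod_jN_j!}\prod_j\Big(\frac{N_j}N\Big)^{N_j}\geq\prod_{j=0}^h\frac1{e\sqrt{N_j}}\geq e^{-(h+1)}\Big(\frac N{h+1}\Big)^{-(h+1)/2}.
\]
Thus $F$ contributes at least $e^{-(h+1)}(N/(h+1))^{(h-1)/2}\geq e^{-(D+1)}(N/(D+1))^{(k-1)/2}$. Summing over faces completes the proof.
\end{proof}

\section{Fully Connected Boltzmann Machines}\label{app:full}

We assemble faces of $B_n$ from faces of hub models. The constant in Theorem~\ref{thm:full} requires about $m$ choices per parameter in a hub model with $m$ leaves, whereas permutations supply only $m/e$. A finer construction is therefore needed.

\subsection{Lifting Free Faces}

Call a face $F$ \textit{free} if every function on $F$ is the restriction of an element of $\Lin$. A free face has dimension $|F|-1$. The next two lemmas are instances of the lifting technique of polyhedral combinatorics \cite{deza}.

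\begin{lem}[Extension]\label{lem:ext}
Let $F$ be a free face for a space $\Lin$ on $\X$. Let $\Lin'\supseteq\Lin$ be a space of functions on a finite product $\X\times\mathcal Y$, and let $h\in\Lin'$. Then $F'=\{(x,y):x\in F,\ y\in\arg\max h(x,\cdot)\}$ is a face for $\Lin'$. It is free if all of these maximizers are unique.
\end{lem}
\begin{proof}
Choose $f\leq0$ in $\Lin$ with zero set $F$, and $\ell\in\Lin$ with $\ell(x)=\max_yh(x,y)$ on $F$. For large $\Lambda$, the function $\Lambda f+h-\ell$ is nonpositive with zero set $F'$. If the maximizers are unique, every function on $F'$ is a function of $x\in F$.
\end{proof}

\begin{lem}[Joining]\label{lem:join}
Let $F$ be a free face of $B_m$ and $G$ a free face of $H_{t,m}$. In coordinates $(z,u,x)\in\{0,1\}^{1+t+m}$, the set
\[
\{(0,0,x):x\in F\}\cup\{(1,u,x):(u,x)\in G\}
\]
is a free face of $B_{m+t+1}$.
\end{lem}
\begin{proof}
Let $A$ be the set of states with $u_j\leq z$ for all $j$. On $A$ we have $zu_j=u_j$. Hence, for every $h$ in the function space of $H_{t,m}$, the product $zh$ agrees on $A$ with a polynomial $\tilde h$ of degree at most two.

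Choose nonpositive $f$ and $g$ in the respective function spaces, with zero sets $F$ and $G$. Since $G$ is free, some $\ell$ in the space of $H_{t,m}$ satisfies $\ell(u,x)=f(x)$ on $G$. Put $h=\Lambda g-\ell$. For large $\Lambda$, and then large $\Lambda'$, the quadratic polynomial
\[
f(x)+\tilde h(z,u,x)-\Lambda'\sum_ju_j(1-z)
\]
is nonpositive and has the stated zero set. To interpolate a function on this set, first match it at $z=0$ by a quadratic polynomial in $x$, and then correct it at $z=1$ by a suitable $\tilde h$.
\end{proof}

\subsection{Counting Free Faces of Hub Models}

For large $n$, put $\nu=\lceil\log n\rceil^4$, $r=\nu^2$ and $b=\lceil5\log_2n\rceil$.

\begin{lem}[Free Face Count]\label{lem:count}
There is an integer $t=r(1+O(\log^{-2}n))$ such that, uniformly over $\sqrt n\leq m\leq n$, the model $H_{t,m}$ has at least $\exp\big(rm(\log m-o(1))\big)$ free faces with at least $r(m-r^6)$ states each.
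\end{lem}

\begin{proof}
We add leaves in batches. The field on each new leaf will vanish at $r$ states of the current face, so that each of these states splits in two. We first count the possible splitting plans, and then realize half of them.

\medskip\noindent\textbf{Plans.}
Start with $\nu r^3$ \textit{tokens} of each of $r^2$ \textit{labels}. Reserve $\nu r^5$ \textit{marker} leaves, one for each initial token. From the other leaves, form $J=\lfloor(m-\nu r^5)/r^4\rfloor$ \textit{rounds} of $r^4$ \textit{working} leaves. The number of working leaves is $m'=Jr^4\geq m-r^6$.

The rounds are grouped into \textit{batches}. If there are $jr^3$ tokens of each label when a batch starts, it consists of the next $\lfloor j/\nu\rfloor$ rounds, or of all remaining rounds if there are fewer. A \textit{plan} assigns to every working leaf $i$ a set $T_i$ of $r$ tokens which exist at the start of its batch, such that:
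\begin{itemize}
\item the tokens in each $T_i$ have distinct labels;
\item the sets $T_i$ within a batch are disjoint;
\item each label is used exactly $r^3$ times in each round.
\end{itemize}
At the end of a batch, each token used in it is duplicated together with its label, and the copies are numbered by a fixed rule. A complete batch replaces $j\geq\nu$ by $j+\lfloor j/\nu\rfloor\geq j(1+\frac1{2\nu})$. The batches thus do not depend on the plan, and their number is $L=O(\nu\log n)$.

\medskip\noindent\textbf{Counting plans.}
We first choose the labels. Consider sequences of $r^2$ label sets, each of size $r$. Their vectors of label counts take at most $(r^2+1)^{r^2}$ values, so some vector is shared by at least $\big(\binom{r^2}r/(r^2+1)\big)^{r^2}$ sequences. Concatenating one such sequence for each of the $r^2$ cyclic shifts of this vector uses every label exactly $r^3$ times. Hence each round has at least $\big(\binom{r^2}r/(r^2+1)\big)^{r^4}$ admissible label patterns.

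We next choose the tokens. Each label is used $Jr^3=m'/r$ times. Suppose that its $h$-th use falls in a batch which starts with $\mu$ tokens of that label. There were fewer than $\mu$ uses before this batch, and there are at most $\mu/\nu$ within it. Thus $h\leq(1+1/\nu)\mu$, and at least $(1-1/\nu)\mu\geq(1-2/\nu)h$ tokens are available.

Since $\log\binom{r^2}r=r\log(er)-O(\log r)$, the logarithm of the number of plans is at least
\begin{align*}
&m'\big(r\log(er)-O(\log r)\big)+r^2\Big(\log\big((m'/r)!\big)+\frac{m'}r\log(1-2/\nu)\Big)\\
&\qquad\geq rm'\big(\log m'-O(1/\nu)\big)=rm(\log m-o(1)).
\end{align*}

\medskip\noindent\textbf{Realizing a plan.}
The hub holds an address of $b$ bits, a code $s$ of $r+b$ bits, and one $b$-bit integer for each batch. This takes $r+O(\nu\log^2n)=r(1+O(\log^{-2}n))$ units. We pad the hub so that $t$ does not depend on $m$.

Draw the following independently and uniformly. Each label receives a code in $\{0,1\}^{r+b}$. Each batch receives a vector $\beta$ with entries in $\{0,\dots,n^4-1\}$, indexed by the markers and by the working leaves of earlier batches.

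Fix a plan. We introduce the units in stages, and maintain a free face of the hub model on the units introduced so far. Its states correspond bijectively to the tokens, with the following properties: (i) the code $s(\omega)$ of a state $\omega$ is the code of its label; (ii) its only active marker is that of its initial ancestor; and (iii) distinct states have distinct leaf vectors $x(\omega)$.

To begin, give the initial tokens distinct addresses. Let $u^a$ be the address and code of token $a$, and let $x_a$ be its marker. The Hamming distance $\operatorname{dist}(u,u^a)$ is affine in $u$, so the function
\[
\sum_ax_a\big(1-2\operatorname{dist}(u,u^a)\big)
\]
belongs to $\Lin$. Its maximum is $1$, attained exactly when $u=u^a$ for some $a$ and only the marker $x_a$ is on. This face is free, since the markers are the indicators of its states, and it satisfies (i)--(iii).

To process a batch, first introduce its integer $y$, and apply Lemma~\ref{lem:ext} with $h=2y\,\beta\cdot x-y^2$. Since $0\leq\beta\cdot x<n^5\leq2^b$, the unique maximizer is $y(\omega)=\beta\cdot x(\omega)$, and the face remains free.

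Declare failure if, for some leaf $i$ in the batch, the codes of $T_i$ are linearly dependent. Otherwise, let $\lambda_i$ be the solution of least norm to
\begin{equation}\label{eqn:tie}
\lambda_i\cdot s(\omega)=y(\omega),\qquad\omega\in T_i .
\end{equation}
Also declare failure if the equation in \eqref{eqn:tie} holds for any state outside $T_i$. In the absence of failure, introduce the leaves of the batch, and apply Lemma~\ref{lem:ext} with
\[
h=\sum_ix_i(\lambda_i\cdot s-y).
\]
As the sets $T_i$ are disjoint, each state in $T_i$ has two extensions, which differ only in $x_i$. Every unused state has one extension. We assign the extension with $x_i=1$ to the new copy of the token, and (i)--(iii) persist.

The new face is free. Indeed, the function $x_i\,\zeta\cdot s$ changes by $\zeta\cdot s(\omega)$ across the pair arising from $\omega\in T_i$, and does not change across any other pair. By independence of the codes, such functions can match arbitrary differences across all pairs. What remains is a function on the previous face, which is free.

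After the last batch, set all unused units to zero by Lemma~\ref{lem:ext}, taking $h$ to be minus their sum. The result is a free face of $H_{t,m}$ with more than $rm'$ states.

\medskip\noindent\textbf{Probability of failure.}
The codes of a given $T_i$ are $r$ independent uniform vectors in $\{0,1\}^{r+b}$. They are dependent over $\mathbb F_2$ with probability at most $2^{-b}$, and independence over $\mathbb F_2$ implies independence over $\R$.

Now condition on the codes and on the earlier batches, and suppose that no failure has occurred yet. For $\omega\notin T_i$, the choice of least norm gives $\lambda_i\cdot s(\omega)=\sum_{\omega'\in T_i}\alpha_{\omega'}y(\omega')$, where the coefficients $\alpha_{\omega'}$ depend only on the codes. An unwanted equality therefore means that
\[
\beta\cdot\Big(x(\omega)-\sum_{\omega'\in T_i}\alpha_{\omega'}x(\omega')\Big)=0 .
\]
The vector in parentheses is nonzero. To see this, note that the states of $T_i$ have distinct labels, and hence distinct markers. If the vector vanished, its marker coordinates would force $\alpha$ to be a coordinate vector, and then $x(\omega)=x(\omega')$ for some $\omega'\in T_i$, contrary to (iii). The equality thus has probability at most $n^{-4}$ over $\beta$.

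There are at most $n$ leaves and $n^2$ states, so the plan fails with probability at most $n2^{-b}+n^{-1}<1/2$. By averaging, a single choice of the codes and the vectors $\beta$ realizes at least half of all plans.

\medskip\noindent\textbf{Distinctness.}
Fix this choice, and take two different realized plans. They enter the first batch in which they differ with the same face and the same correspondence between states and tokens. They leave it with different faces, because $T_i$ is precisely the set of states which extend with both values of $x_i$. Each final face projects onto all of its earlier stages, so the final faces are different as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a), with $R=n\leq\sqrt{2D}$.

For the lower bound, take $r$ and $t$ from Lemma~\ref{lem:count}. Choose $m_0\in[\sqrt n,\sqrt n+t+1)$ congruent to $n$ modulo $t+1$, and put $m_j=m_0+j(t+1)$. Start from a single state of $B_{m_0}$, which is a free face. For each $j$ with $m_j<n$, use Lemma~\ref{lem:join} to join the current face to one of the free faces of $H_{t,m_j}$ given by Lemma~\ref{lem:count}. A joined face determines both of its parts, so different sequences of choices give different faces of $B_n$.

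Comparing the sums over these $j$ with integrals,
\[
(t+1)\sum_jm_j=\frac{n^2}2+O(tn),\qquad(t+1)\sum_jm_j\log m_j=\frac{n^2}2\Big(\log n-\frac12\Big)+O(tn\log n).
\]
Recall that $r/(t+1)=1-O(\log^{-2}n)$, and that $t$ is polylogarithmic in $n$. The number $K$ of faces obtained therefore satisfies
\[
\log K\geq\sum_jrm_j(\log m_j-o(1))=\frac D2\log\frac{2D}e-o(D).
\]
Each of them is free and has at least $\sum_jr(m_j-r^6)=D-O(D/\log^2n)$ states. We may thus apply \eqref{eqn:face} with $c=O(D/\log^2n)$, for which the codimension term is $o(D)$. Together with \eqref{eqn:vD}, this gives
\[
\log V\geq\frac D2\log\frac{2\pi e}D+\frac D2\log\frac{2D}e-o(D)=D\log(2\sqrt\pi)-o(D).\qedhere
\]
\end{proof}

\end{document}
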